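# A One-Dimensional Proof of the Second-Order Cone Criterion for Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahajan and Munson gave three conditions that determine when branching can make a quadratic constraint convex. Suppose the Hessian has a negative eigenvalue and the constraint is not redundant. The feasible region is then a union of two second-order cones if the conditions hold, and it is not a union of finitely many convex sets if they fail. We give a short proof of this theorem. The conditions say that a single auxiliary quadratic is nonnegative, and their necessity follows from one second derivative taken along a line. This calculation replaces the separate constructions of the original proof and also rules out countable unions.

## 1 Introduction

Let $A\in\mathbb{R}^{n\times n}$ be symmetric, and let $c\in\mathbb{R}^n$ and $d\in\mathbb{R}$. We study the feasible region $F\subseteq\mathbb{R}^n$ of the constraint

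$$
f(x)=x^TAx+c^Tx+d\le 0. \tag{1}
$$

The constraint is *redundant* if $F=\mathbb{R}^n$. If it is redundant, or if $A$ is positive semidefinite, then $F$ is convex. In the remaining cases, a global optimization solver would benefit from branching that splits $F$ into finitely many convex pieces.

Mahajan and Munson [2010, Sections 2.1–2.2] determined when such pieces exist. They gave three conditions, recalled below as (C1)–(C3), under which $F$ is a union of two second-order cones. As in their paper, this term refers to convex sets of the form

$$
\{x\in\mathbb{R}^n \mid \|\tilde Ax+\tilde b\|_2\le \tilde c^Tx+\tilde d\}.
$$

Their main result is the converse: if $A$ has a negative eigenvalue, the constraint is not redundant, and one of the conditions fails, then $F$ is not a finite union of convex sets. To exclude two convex sets, they distinguish four cases and construct in each a triple of feasible points with infeasible midpoints. To exclude any finite number, they use larger families of points, which they write out for one of the cases. We know of no other proof of this result.

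Several authors have studied related questions. Yıldıran [2009] relates quadratic forms with one negative eigenvalue to pairs of opposite open convex cones, and Blekherman et al. [2022, Section 5] apply this relation to inhomogeneous strict inequalities. Burer and Kılınç-Karzan [2014, Section 2] describe the corresponding closed cones. Soltan [2010] identifies the quadrics whose complement has a convex component. These descriptions concern convex components or opposite cones, whereas the pieces in the theorem are arbitrary in shape and number and may overlap.

In this paper, we treat all failures of the conditions at once. We isolate one negative square and write $f=g(w)-t^2$. The three conditions together say that $g\ge0$. If they fail for a nonredundant constraint, then $g$ changes sign along a line. On that line, $\sqrt g$ is strictly concave wherever $g$ is positive, so its graph gives an arc of feasible points with infeasible midpoints.

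The change of variables and the two-cone construction in Section 2.1 are those of Mahajan and Munson, as is the use of infeasible midpoints in this problem. Points whose connecting segments leave a set are a classical obstruction to covering it by convex subsets; see, for example, Kojman et al. [1990]. Lubin et al. [2017, Section 4] use midpoints to rule out mixed-integer convex formulations, and they remark that this test applies to epigraphs of nonconvex twice differentiable functions. Our arc is an obstruction of the same kind. Our contribution, in Section 2.2, is the reduction that produces it by one argument for every constraint in question. The proof uses only the spectral theorem and one-variable calculus.

## 2 Quadratic Constraints

We assume throughout that $A$ has at least one negative eigenvalue.

### 2.1 Construction

Write $A=QDQ^T$ with $Q$ orthogonal and $D$ diagonal, ordered so that $D_{11}<0$. Let $R$ be the diagonal matrix with $R_{ii}=\sqrt{|D_{ii}|}$ when $D_{ii}\ne0$ and $R_{ii}=1$ otherwise. Set $b=R^{-1}Q^Tc$, and define

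$$
I_+=\{i\mid D_{ii}>0\},\qquad I_-=\{i\mid D_{ii}<0\},\qquad I_0=\{i\mid D_{ii}=0,\ b_i\ne0\},
$$

$$
h=d+\frac14\sum_{i\in I_-}b_i^2-\frac14\sum_{i\in I_+}b_i^2 .
$$

The conditions of Mahajan and Munson are

- **(C1)** $|I_-|=1$,
- **(C2)** $|I_0|=0$, and
- **(C3)** $h\ge0$.

We complete the squares by passing to the coordinates

$$
u_i=(RQ^Tx)_i+\tfrac12\operatorname{sign}(D_{ii})\,b_i,\qquad i=1,\dots,n,
$$

where $\operatorname{sign}(0)=0$. This change of variables is affine and invertible, so it preserves midpoints and convexity. With $t=u_1$ and $w=(u_2,\dots,u_n)$, we have

$$
f=g(w)-t^2,\qquad
g(w)=\sum_{i\in I_+}u_i^2-\sum_{i\in I_-\setminus\{1\}}u_i^2+\sum_{i\in I_0}b_iu_i+h. \tag{2}
$$

When $n=1$, the function $g$ is the constant $h$.

**Theorem 2.1.** *If (C1)–(C3) hold, then $F$ is a union of two second-order cones.*

*Proof.* Let $v(x)$ be the vector whose entries are $\sqrt h$ and the $u_i$ with $i\in I_+$. By (2), $f=\|v(x)\|_2^2-t(x)^2$. Hence

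$$
F=\{x\mid \|v(x)\|_2\le t(x)\}\ \cup\ \{x\mid \|v(x)\|_2\le -t(x)\},
$$

and both $v$ and $t$ are affine in $x$. $\square$

### 2.2 Necessary Conditions

**Theorem 2.2.** *Suppose $A$ has a negative eigenvalue, constraint (1) is not redundant, and at least one of (C1)–(C3) fails. Then $F$ contains uncountably many points such that the midpoint of any two distinct ones is infeasible. In particular, $F$ is not a union of finitely many, or countably many, convex sets.*

*Proof.* The function $g$ takes a positive value, since $g(w)>t^2$ at an infeasible point. It also takes a negative value: by (2), either $g(0)=h<0$, or $g$ is unbounded below along a coordinate axis indexed by $(I_-\setminus\{1\})\cup I_0$.

Let $w(s)$, $s\in\mathbb{R}$, be an affine parametrization of a line on which $g$ takes both signs, and write

$$
p(s)=g(w(s))=\alpha s^2+\beta s+\gamma .
$$

Since $p$ changes sign, it has a simple real root, so $\beta^2-4\alpha\gamma>0$. (This includes the case $\alpha=0$.) Choose a nonempty open interval $J$ on which $p>0$. On $J$, the function $r=\sqrt p$ satisfies

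$$
r''=\frac{2pp''-(p')^2}{4r^3}=-\frac{\beta^2-4\alpha\gamma}{4r^3}<0, \tag{3}
$$

so it is strictly concave.

The points $(t,w)=(r(s),w(s))$, $s\in J$, are distinct, and they are feasible because $f=0$ at each. Take two of them, with parameters $s_1\ne s_2$, and put $m=(s_1+s_2)/2$. Their midpoint is $(\bar t,w(m))$, where strict concavity gives

$$
0<\bar t=\frac{r(s_1)+r(s_2)}2<r(m).
$$

At this midpoint, $f=r(m)^2-\bar t^{\,2}>0$. Thus a convex subset of $F$ contains at most one of these points, and $J$ is uncountable. $\square$

**Corollary 2.1.** *Suppose $A$ has a negative eigenvalue and constraint (1) is not redundant. The following statements are equivalent:*

1. *Conditions (C1)–(C3) hold.*
2. *$F$ is a union of two second-order cones.*
3. *$F$ is a union of finitely many convex sets.*
4. *$F$ is a union of countably many convex sets.*

*Proof.* Theorem 2.1 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 2.2 gives $4\Rightarrow1$. $\square$

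### 2.3 Comments

Theorem 2.2 contains Theorems 2.2–2.4 and Corollaries 2.1–2.2 of Mahajan and Munson [2010]. Their Theorem 2.2 assumes $I_0\neq\emptyset$ and does not list nonredundancy as a hypothesis, but in that case $f$ is unbounded above, so nonredundancy is automatic. The following example shows how the different failures lead to the same calculation.

**Example 1:** In each row below, exactly one condition fails, $w$ is a scalar, and we take $w(s)=s$.

| Constraint | Failed condition | $r(s)$ | $J$ | Arc of |
|---|---|---|---|---|
| $1-w^2-t^2\le0$ | (C1) | $\sqrt{1-s^2}$ | $(-1,1)$ | a circle |
| $w-t^2\le0$ | (C2) | $\sqrt{s}$ | $(0,\infty)$ | a parabola |
| $w^2-1-t^2\le0$ | (C3) | $\sqrt{s^2-1}$ | $(1,\infty)$ | a hyperbola |

The type of the conic depends on the sign of $\alpha$. The sign in (3) depends only on the discriminant, which is why the proof need not distinguish the rows. ■

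Neither hypothesis of Corollary 2.1 can be dropped. The constraint $x_1^2+x_2^2-1\le0$ has no negative eigenvalue, and the constraint $-x_1^2-x_2^2\le0$ is redundant. Both violate (C1), and both have convex feasible regions.

Under the hypotheses of Theorem 2.2, auxiliary variables do not help, even if some are unbounded integers. Suppose $F$ were the projection onto $x$ of $M\cap(\mathbb{R}^{n+k}\times\mathbb{Z}^\ell)$ for some convex set $M$. Fixing the integer variables and projecting gives a convex set, so $F$ would be a countable union of convex sets. This contradicts Theorem 2.2. For closed $M$, the same conclusion follows from our arc and the midpoint lemma of Lubin et al. [2017].

## 3 Conclusions

For a nonredundant quadratic constraint with a negative eigenvalue, the criterion of Mahajan and Munson is a sign test on the function $g$ in (2). If $g$ is nonnegative, then $\sqrt g$ is the norm of an affine map, and branching on the sign of $t$ gives two second-order cones. Otherwise, $\sqrt g$ is strictly concave along a segment, and no countable family of convex sets has union $F$. Like the original theorem, this statement concerns one constraint on all of $\mathbb{R}^n$. Other constraints in a problem may remove the arc and make a convex decomposition possible.
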